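# A Note On The Pareto Frontier Of The Bicriteria Inverse Max Flow Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

A given flow can be made maximum by changing arc bounds. Such a change can be judged by its weighted Chebyshev norm or by the number of bounds it touches, and we ask for the complete trade-off between the two. For networks with $n$ nodes, $m$ arcs and no parallel arcs, we show that there can be $\Theta(n^2)$ nondominated points. One minimum cut computation per point thus takes order $n^4$ time, even with a linear time flow algorithm. We give a randomized algorithm that finds all points exactly in $O(mn^{1.69})=O(n^{3.69})$ time. It uses fast matrix multiplication, and under the combinatorial 4-clique hypothesis no combinatorial algorithm achieves $O(n^{4-\varepsilon})$. For polynomially bounded integer capacities, the method also gives the exact maximum flow value after each of at least $n^{4/3}$ unit capacity changes, known in advance, in $O(n^{1.69})$ amortized time.

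**Keywords:** inverse optimization, maximum flows, nondominated points, dynamic minimum cut, matrix multiplication

## 1 Introduction

An inverse optimization problem starts from an observed solution and asks for a small correction of the data that makes this solution optimal; see Heuberger [15] for a survey. A correction may be small because no parameter moves far, or because few parameters move at all. These aims conflict, and a modeller who has to choose between them needs to know the trade-off.

For maximum flows the parameters are the arc bounds. Yang *et al.* [23] treat the rectilinear norm, Liu and Zhang [18] the weighted Hamming distance, and Deaconu [9] the Chebyshev norm. Güler and Hamacher [12] solve the Chebyshev problem by a maximum capacity path. With one minimum cut they also find, among its optimal solutions, one that changes the fewest bounds. This is one end of the Pareto frontier of the two objectives. We are not aware of any study of the rest of the frontier.

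Known tools give two ways of computing it. One can solve a separate minimum cut problem for every value of the norm, using the almost linear time algorithm of Chen *et al.* [7] or the recent near linear time algorithm in [24]. Alternatively, one can carry a single flow from value to value by augmenting paths. Both take at least order $m^2$ time in the worst case.

The parametric and dynamic flow algorithms known to us do not improve on this. Gallo *et al.* [10] need nested cuts, which our problem does not have. Chen *et al.* [6] handle arc insertions in almost linear total time, but for one threshold or approximately. The exact incremental algorithm of Goranci and Henzinger [11] concerns unweighted graphs, whereas we meet uncapacitated arcs and flow values of order $n^2$. Sankowski [21] obtains subquadratic update times for matchings and node-disjoint paths. For arc-disjoint paths in digraphs under insertions and deletions, the best bound we know is $O(m)$ per update (Gupta and Khan [13]), even if the updates are given in advance.

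Let $G=(N,A)$ be a connected digraph with $n$ nodes, $m$ arcs and no loops or parallel arcs. Let $\omega\ge2$ be a constant such that $n\times n$ integer matrices can be multiplied in $n^{\omega+o(1)}$ operations, and put
$$\beta=\max\left\{\frac{\omega+1}{2},\ \frac53\right\}.$$
One may take $\omega=2.372$ [1], which gives $\beta<1.69$. We prove that the whole frontier can be computed, with high probability, in $mn^{\beta+o(1)}$ time (Theorem 10). The frontier can have $\Theta(n^2)$ points (Theorem 3), and then the time per point is polynomially less than the time needed to read the network.

The bounds, the flow and the Chebyshev weights are arbitrary reals. The Hamming distance has unit weights, as in [12]. Two reductions (Theorem 4) indicate that the gain over $m^2$ needs both a dense network and fast matrix multiplication. We do not claim that $\beta$ is optimal.

The idea is to start the augmenting path method at $n$ places on the frontier at once. The $n$ residual graphs can be chosen close to one common graph, so the searches can share matrix products. The main difficulty is that a breadth-first search may need $n$ successive products, which would cancel the saving. Section 3 gives a search that needs far fewer. Throughout, $\tilde O$ hides powers of $\log n$.

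## 2 Nondominated Points of the Bicriteria Problem

We are given finite bounds $l\le u$, positive weights $w$, and a feasible $s-t$ flow $f$ that is not maximum. A *modification* is a pair of bounds $(\hat l,\hat u)$ for which $f$ is feasible and maximum. Its *size* is
$$\max_{(i,j)\in A} w_{ij}\max\{|\hat l_{ij}-l_{ij}|,\ |\hat u_{ij}-u_{ij}|\},$$
and its *count* is the number of changed bounds. The *frontier* is the set of nondominated pairs (size, count).

Every bound that $f$ does not attain gives one *residual arc* $e$:

- if $f_{ij}<u_{ij}$, an arc $(i,j)$ with $c_e=w_{ij}(u_{ij}-f_{ij})$;
- if $f_{ij}>l_{ij}$, an arc $(j,i)$ with $c_e=w_{ij}(f_{ij}-l_{ij})$.

A *cut* is a node set $S$ with $s\in S$ and $t\notin S$, and $\delta(S)$ is the set of residual arcs leaving it. An arc is *locked* at level $\lambda$ if $c_e>\lambda$. Define
$$\kappa(\lambda)=\min\{|\delta(S)| : S \text{ is a cut and no arc of }\delta(S)\text{ is locked at level }\lambda\}, \tag{1}$$
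with $\min\emptyset=\infty$. The first lemma is the argument of [12], applied at an arbitrary level.

**Lemma 1.** *The least count of a modification of size at most $\lambda$ is $\kappa(\lambda)$. Hence the frontier has one point for each finite value $k$ of $\kappa$, namely $(\min\{\lambda:\kappa(\lambda)=k\},\,k)$.*

**Proof:** By the max-flow min-cut theorem, a modification saturates some cut $S$. It therefore moves every bound represented in $\delta(S)$ to the flow on its arc. Conversely, these changes alone form a modification, of count $|\delta(S)|$ and size $\max_{e\in\delta(S)}c_e$. ■

Next we show that a frontier can encode many reachability questions. Dahlgaard [8] simulates queries by insertions into a flow network. Our setting has two further constraints: an arc is already present before it is locked, and $O(n)$ nodes have to serve $n^2$ queries.

**Lemma 2.** *Let $H=(V,E)$ be a digraph without parallel arcs, let $F_1,\dots,F_r\subseteq F\subseteq E$, and let $(u_1,v_1),\dots,(u_q,v_q)$ be pairs of distinct nodes. Let $H_a$ arise from $H$ by reversing the arcs of $F_a$. Put $k=|F|+2q$ and $D=3k+r+2$. In time linear in its size, one can construct an instance with $O(|V|+D)$ nodes and $O(|E|+rD)$ arcs, together with levels $\lambda_{aj}$ for $1\le a\le r$ and $1\le j\le q$, such that*
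$$\kappa(\lambda_{aj})=K_a+|F_a|+2(j-1)+\chi_{aj}. \tag{2}$$
*Here $K_a=2kr+2D(a-1)+2(r-a+1)$, and $\chi_{aj}$ is $1$ if $H_a$ has a $u_j-v_j$ path and $0$ otherwise.*

**Proof:** We take $f=l=0$ and $w=1$. The residual graph is then the network itself, and $c=u$. Thus the upper bounds let us prescribe the order in which arcs become locked as $\lambda$ decreases.

A *switch* for an ordered pair $(u,v)$ consists of two new nodes $p,p'$ and the arcs $(p,u)$ and $(v,p')$. Add to $H$ a switch for each arc of $F$, each pair $(u_j,v_j)$ and each pair $(v_j,u_j)$. This gives $k$ switches. Then add:

- nodes $s,t$ and, for $1\le i\le D$, nodes $s_i,t_i$ with arcs $(s,s_i)$ and $(t_i,t)$;
- for $1\le a\le r$, nodes $x_a,y_a$ with arcs $(s,x_a)$ and $(y_a,t)$, and arcs $(x_a,t_i)$ and $(s_i,y_a)$ for all $i$;
- for every switch and every $a$, the two *triples of index $a$*
$$(x_a,p),\ (y_a,p),\ (p,t_a)\qquad\text{and}\qquad (p',x_a),\ (p',y_a),\ (s_a,p').$$

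First lock all arcs $(s,s_i)$ and $(t_i,t)$. Then run phases $a=1,\dots,r$. In phase $a$, *turning on* a switch means locking $(y_a,p)$ and $(p',x_a)$. The phase begins by turning on the switches of $F_a$. For $j=1,\dots,q$ it then turns on the switch of $(u_j,v_j)$, calls the current level $\lambda_{aj}$, and turns on the switch of $(v_j,u_j)$. It ends by locking $(s,x_a)$ and $(y_a,t)$. All remaining arcs get the smallest upper bound.

Let $S$ attain (1) at level $\lambda_{aj}$. It contains every $s_i$ and no $t_i$. For $a'<a$ the locks force $x_{a'}\in S$ and $y_{a'}\notin S$. For $a'>a$ we have $y_{a'}\in S$, since otherwise adding this node would remove at least $D$ arcs from $\delta(S)$ and insert at most $k+1$, none of them locked. Symmetrically, $x_{a'}\notin S$. So for $a'\ne a$ exactly one of $x_{a'},y_{a'}$ lies in $S$. Each triple of index $a'$ then contributes exactly one arc to $\delta(S)$, wherever its switch node lies.

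Suppose that $y_a\notin S$. Add it to $S$ together with all $p$ for which $(y_a,p)$ is locked. Apart from the triples of other indices, this removes at least $D$ arcs and inserts at most $(k+1)+2k<D$. No locked arc is inserted, so minimality is contradicted. Hence $y_a\in S$, and symmetrically $x_a\notin S$. The arcs in the three items above therefore contribute exactly $K_a$.

The only remaining constraints are $p\in S$ and $p'\notin S$ for the switches turned on so far in phase $a$. Such a switch contributes $[u\notin S]+[v\in S]$, where brackets denote indicators. Any other switch contributes $0$ when its nodes are placed optimally. For $j'<j$, the switches of $(u_{j'},v_{j'})$ and $(v_{j'},u_{j'})$ together contribute $2$. An arc $(u,v)\in F_a$ and its switch contribute
$$[u\in S,\,v\notin S]+[u\notin S]+[v\in S]=1+[v\in S,\,u\notin S].$$
What is left to minimize is the number of arcs of $H_a$ leaving $S\cap V$, plus $[u_j\notin S]+[v_j\in S]$. This can be $0$ precisely if $H_a$ has no $u_j-v_j$ path, and it is $1$ for $S\cap V=\emptyset$. ■

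**Theorem 3.** *The largest number of nondominated points over networks with at most $n$ nodes and no parallel arcs is $\Theta(n^2)$.*

**Proof:** A count is an integer between $1$ and $2m$, which gives the upper bound. Since $K_{a+1}-K_a=2D-2>k$, the $rq$ values in (2) are distinct. Take $|V|=2$, $E=\emptyset$ and $r=q$. ■

A nested family has at most $n-1$ cuts, so the optimal cuts cannot in general be chosen nested. Lemma 2 also allows us to adapt reductions known for dynamic path problems [16, 20].

**Theorem 4.** *Let $0<\varepsilon<1$.*

*(a) If the frontier can always be computed in $O(n^{4-\varepsilon})$ time, then a 4-clique in a graph with $\nu$ vertices can be detected in $O(\nu^{4-\varepsilon})$ time. The reduction is combinatorial.*

*(b) If the frontier can always be computed in $O(m^{2-\varepsilon})$ time, then for every fixed $g\ge 3$ a directed cycle of length $g$ in a digraph with $m$ arcs can be detected in randomized $O(m^{2-\varepsilon})$ time.*

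**Proof:** (a) Let $H$ have nodes $v^1,\dots,v^6$ for each vertex $v$. For each ordered pair of adjacent vertices $v,z$, include the arcs $(v^1,z^2)$, $(v^3,z^4)$ and $(v^5,z^6)$. Include also all arcs $(v^2,v^3)$ and $(v^4,v^5)$; these form $F$. For each vertex $a$, let $F_a$ consist of the arcs of $F$ whose vertex $v$ is not a neighbour of $a$. The pairs are $(j^1,j^6)$, one for each vertex $j$.

Reversing an arc of $F$ leaves its former tail without outgoing arcs. So $H_a$ has a $j^1-j^6$ path exactly if $j$ forms a triangle with two neighbours of $a$. A 4-clique exists exactly if this happens for some adjacent $a$ and $j$. The instance has $O(\nu)$ nodes, and all $\chi_{aj}$ can be read from its frontier by (2).

(b) Following [2], colour the nodes at random with the residues modulo $g$, and keep the arcs that raise the colour by one. Split each node $j$ of colour $0$ into a node $u_j$ with its outgoing arcs and a node $v_j$ with its incoming arcs. A $u_j-v_j$ path gives a cycle of length $g$, and a given such cycle survives with probability at least $g^{-g}$. Lemma 2 with $r=1$ and $F=\emptyset$ gives an instance with $O(m)$ arcs. ■

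The combinatorial 4-clique hypothesis (see [16]) denies the conclusion of (a) for algorithms that avoid fast matrix multiplication. The $k$-cycle hypothesis [3] denies the conclusion of (b) for all algorithms.

## 3 Path Search with Few Matrix-Vector Products

For a nonnegative integer $n\times n$ matrix $C$, let $G(C)$ be the digraph with an arc $(i,j)$ whenever $C_{ij}>0$. In this section $C$ agrees with a reference matrix $B$ outside at most $\sigma$ positions, which are listed by rows and by columns. Both matrices are stored as arrays. A *product* is a request for $z^TB$ or $Bz$ with $z\in\{0,1\}^n$, and we count products separately from all other work. Fix an integer $b$ with $\sqrt n\le b\le n$.

An acyclic graph with a known topological order can be searched with $O(n/b)$ products, by inspecting the arcs inside blocks of $b$ consecutive nodes directly. A similar division of work underlies the dominance algorithm of Matoušek [19]. To obtain such an order we use directed ball growing, with the sampling of light and heavy nodes of Bernstein *et al.* [5] and with unions of balls as in Ashvinkumar *et al.* [4]. Using one decomposition to speed up the searches for the next is in the spirit of Haeupler *et al.* [14].

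We maintain the following *state*:

- a partition of the nodes into *clusters*, with quotient digraph $Q$ (loops are dropped);
- a set of *recorded* arcs of $G(C)$, along which the nodes of each cluster can reach one another;
- a set $X$ of clusters such that $Q-X$ is acyclic, and a topological order of $Q-X$.

Fix a set $W$ of clusters. Let $\|W\|$ be the number of nodes in them, and $\sigma(W)$ the number of listed positions in the rows and columns of these nodes. A *hop* is a path in $Q[W]$ with no interior cluster in $X$. For $Y\subseteq W$, let $R_r^+(Y)$ be the set of clusters reachable from $Y$ by at most $r$ hops. Let $R_r^-(Y)$ be the set of clusters from which $Y$ is reachable in this way.

**Lemma 5.** *The set $R_1^+(Y)$ can be computed with $O(\|W\|/b)$ products and $O(b\|W\|+\sigma(W))$ further time. At most $|W|$ arcs are recorded, after which every cluster of $R_1^+(Y)$ is reachable from $Y$ along recorded arcs. The symmetric statement holds for $R_1^-(Y)$.*

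**Proof:** If $\|W\|\le b$, inspect all relevant entries of $C$ and use no product. Suppose that $\|W\|>b$.

To *expand* a set of clusters, divide its nodes into as few chunks of at most $b$ nodes as possible. For a chunk with incidence vector $z$, obtain $z^TC$ from one product and the listed positions in its rows. Consider each unmarked cluster of $W$ that contains a node $j$ with $(z^TC)_j>0$. Scan the chunk for a node $i$ with $C_{ij}>0$, record $(i,j)$, and mark the cluster.

Divide the order of $W\setminus X$ into $O(\|W\|/b)$ consecutive groups, each of which is a single cluster or has at most $b$ nodes. Mark $Y$ and expand it. Then treat the groups in order. If a group has several clusters, first propagate the marks inside it by inspecting its entries of $C$, recording the arcs used. Then expand the marked clusters of the group.

All arcs of $Q-X$ go forward, so no cluster of a group is marked after that group has been treated. The expanded clusters are therefore those of $Y$ and the marked ones outside $X$. Hence the marked set is $R_1^+(Y)$.

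There are $O(\|W\|/b)$ chunks, and every node lies in at most two of them. Writing and reading the vectors takes $O(n\|W\|/b)=O(b\|W\|)$ time. The scans and the inspections inside groups also take $O(b\|W\|)$ time. ■

Put $L=\lceil\log_2 n\rceil$, $h=\lfloor\log_{4/3}n\rfloor+1$ and $d=4h$. Write $\mu(P)=|P\cap X|$ for a set $P$ of clusters.

**Lemma 6.** *Let $\mu=\mu(W)\ge1$. With $O(\log^3 n)$ applications of Lemma 5 one can find, with high probability, a set $Z\subseteq W\cap X$ and a partition $(W_1,W_2,W_3)$ of $W\setminus Z$ into possibly empty sets such that*

*(i) $|Z|\le 2\mu/d$ and $\mu(W_1),\mu(W_3)\le 3\mu/4$;*

*(ii) no arc leads from $W_i$ to $W_j$ with $j<i$;*

*(iii) all nodes in $W_2$ can reach one another along recorded arcs.*

**Proof:** For any $Y$ and $r$, there is an $r'\in\{r+1,\dots,r+d\}$ for which
$$Z^+=X\cap\big(R^+_{r'}(Y)\setminus R^+_{r'-1}(Y)\big)$$
has at most $\mu/d$ elements. Let $P^+=R^+_{r'}(Y)$. No arc leads from $P^+\setminus Z^+$ to $W\setminus P^+$. Indeed, its tail would either lie in $R^+_{r'-1}(Y)$, so that another hop is allowed, or lie outside $X$, so that the last hop can be extended. We call $(P^+,Z^+)$ a *thin layer beyond $r$*. Thin layers $(P^-,Z^-)$ are defined symmetrically.

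Let $\rho=(L+1)d$. Sample $O(\log n)$ clusters $z$ independently and uniformly from $W\cap X$, and compute $R^+_\rho(z)$ and $R^-_\rho(z)$ for each. Since $z\in R^\pm_\rho(v)$ exactly if $v\in R^\mp_\rho(z)$, this gives estimates of $\mu(R^\pm_\rho(v))$ for all $v\in W\cap X$. By Hoeffding's inequality all errors are at most $\mu/8$, except with probability $n^{-\gamma}$ for any prescribed constant $\gamma$.

Call $v$ *out-light* if the estimate of $\mu(R^+_\rho(v))$ is at most $3\mu/8$. The true value is at most $\mu/2$ if $v$ is out-light, and at least $\mu/4$ if it is not. Define *in-light* in the same way.

*Case 1: some $v\in W\cap X$ is neither out-light nor in-light.* Take thin layers $(P^+,Z^+)$ and $(P^-,Z^-)$ of $\{v\}$ beyond $\rho$, and set $Z=Z^+\cup Z^-$ and
$$W_1=W\setminus(P^+\cup Z),\qquad W_2=(P^+\cap P^-)\setminus Z,\qquad W_3=P^+\setminus(P^-\cup Z).$$
Then (i) holds because $\mu(P^\pm)\ge\mu/4$, and (ii) is the property of thin layers. Recorded arcs lead from $v$ to all of $P^+$ and from all of $P^-$ to $v$, which gives (iii).

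*Case 2: there is no such $v$.* By symmetry we may assume that the set $Y_0$ of out-light clusters has at least $\mu/2$ elements. For $j=0,1,\dots$ we maintain a set $Y_j\subseteq Y_0$ with $\mu(R^+_{jd}(Y_j))\ge\mu/4$, and we stop as soon as
$$\mu\big(R^+_{(j+1)d}(Y_j)\big)\le\mu/2. \tag{3}$$
If (3) fails, divide $Y_j$ into two halves. The ball of a union is the union of the balls, so one half can serve as $Y_{j+1}$.

A single out-light cluster satisfies (3) whenever $j\le L$. Hence we stop at some $j\le L$. Take a thin layer $(P^+,Z)$ of $Y_j$ beyond $jd$. Then $\mu/4\le\mu(P^+)\le\mu/2$, and the sets $W_1=W\setminus P^+$, $W_2=\emptyset$, $W_3=P^+\setminus Z$ are as required.

In total we have computed $O(\log n)$ balls of radius $O(\log^2 n)$. ■

**Algorithm 1.** (Path Search Algorithm)

**Input:** Matrices $B$ and $C$ as above, and nodes $u,v$
**Output:** A $u-v$ path in $G(C)$, or the statement that none exists

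1. Make every node a cluster and put all clusters into $X$.
2. While $X\neq\emptyset$, perform the following round.
   - Apply Lemma 6 to the set of all clusters, and recursively to $W_1$ and $W_3$. Stop at sets disjoint from $X$, which keep their old order.
   - Merge each nonempty $W_2$ into one cluster, placed after its $W_1$ and before its $W_3$.
   - Replace $X$ by the union of the sets $Z$.
3. Apply Lemma 5 with $W$ the set of all clusters and $Y$ the cluster of $u$.
4. Search for a $u-v$ path among the recorded arcs.

**Theorem 7.** *With high probability, Algorithm 1 is correct and uses $\tilde O(n/b)$ products and $\tilde O(nb+\sigma)$ further time.*

**Proof:** By (ii) and (iii), each round produces a valid state. By (i), Lemma 6 is applied on at most $h$ levels of the recursion. The sets $W$ on one level are disjoint, so the new set $X$ has at most $2h|X|/d=|X|/2$ elements. Thus there are at most $L+1$ rounds. When $X=\emptyset$, every path of $Q$ is a hop. After Step 3, every node reachable from $u$ is therefore reachable along recorded arcs.

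On each level, $\sum\|W\|\le n$ and $\sum\sigma(W)\le2\sigma$. The bounds follow from Lemmas 5 and 6, which also show that only $\tilde O(n)$ arcs are recorded. ■

## 4 Computing the Frontier

We now work with auxiliary networks given by matrices $U$ of nonnegative integer capacities, bounded by a fixed polynomial in $n$. A flow is a skew-symmetric integer matrix $x\le U$ whose row sums vanish except at $s$ and $t$. It is maximum exactly if $G(U-x)$ has no $s-t$ path.

We use two published results. First, an integral maximum flow can be computed with high probability in $n^{2+o(1)}$ time [7]. Second, from a nonnegative integer function on the arcs one can subtract flow along cycles, preserving integrality, until its support is acyclic, in $O(n^2\log n)$ time [22]. The counting step in the next proof is that of Karger and Levine [17].

**Lemma 8.** *Suppose that the maximum flow values for $U$ and $U'$ differ by at most $\tau$, and that $\sum_{i,j}(U_{ij}-U'_{ij})^+\le\tau$. Given a maximum flow $x$ for $U$, one can find with high probability, in $n^{2+o(1)}$ time, a maximum flow $x'$ for $U'$ that differs from $x$ in $O(n\sqrt\tau+\tau)$ entries.*

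**Proof:** Compute any maximum flow $z$ for $U'$. Put $y=(z-x)^+$, so that $z=x+y-y^T$, and put $y^0_{ji}=(x_{ij}-U'_{ij})^+$. Then $y^0\le y$, and the entries of $y^0$ sum to at most $\tau$. Cancel cycles in $y-y^0$ to obtain an acyclic $y^1$. Let $y'=y^0+y^1$ and $x'=x+y'-y'^T$.

The matrix $x'$ has the same row sums as $z$, and $y^0\le y'\le y$. If $z_{ij}\ge x_{ij}$, then $x'_{ij}\le z_{ij}\le U'_{ij}$. Otherwise $x'_{ij}\le x_{ij}-y^0_{ji}\le U'_{ij}$. So $x'$ is a maximum flow for $U'$.

The positive net outflows of $y^1$ sum to at most $2\tau$. Number the nodes in a topological order of its support. Each gap between consecutive nodes is crossed by at most $2\tau$ units, so the lengths $j-i$ of the support arcs $(i,j)$ sum to at most $2\tau n$. Hence at most $2n\sqrt\tau$ of these arcs are longer than $\sqrt\tau$. At most $n\sqrt\tau$ pairs have length at most $\sqrt\tau$. Finally, $y^0$ has at most $\tau$ nonzero entries. ■

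An *update* raises one capacity by any amount or lowers one capacity by one. Let $U_0,\dots,U_T$ be given by $U_0$ and a list of updates, and let $\kappa_i$ be the maximum flow value for $U_i$. The *load* of the $i$-th update is $1+|\kappa_i-\kappa_{i-1}|$.

Put $\ell=\lceil n^{1/3}\rceil$. A *window* is such a sequence of total load at most $2n\ell$, together with a division of its indices into at most $n$ intervals. The updates between the indices of any one interval must have total load at most $2\ell$.

**Algorithm 2.** (Window Algorithm)

**Input:** A window $U_0,\dots,U_T$
**Output:** The values $\kappa_0,\dots,\kappa_T$

1. Compute a maximum flow $x^0$ for $U_0$, and set $B=U_0-x^0$.
2. Create a process for each interval. Give it the first matrix $U$ of the interval and the maximum flow $x$ obtained from $x^0$ by Lemma 8. The process maintains $C=U-x$ and lists the positions where $C$ may differ from $B$.
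3. Each process carries out the updates of its interval as follows, finding all paths by Algorithm 1.
   - If the update leaves $x_{uv}>U_{uv}$, push one unit along $(v,u)$. Find a $u-v$ path in $G(C)$ with the arc $(s,t)$ temporarily added. Push one unit along all its arcs other than $(s,t)$.
   - Augment by single units along $s-t$ paths until none exists, and report the flow value.
4. Run the processes of Step 3 in rounds. In a round, each process continues until it requests a product or finishes. Answer all requests together by two $n\times n$ matrix multiplications, one with $B$ and one with $B^T$.

**Lemma 9.** *With $b=\lceil n^{(\omega-1)/2}\rceil$, Algorithm 2 is correct and runs in $n\ell\cdot n^{\beta+o(1)}$ time, with high probability.*

**Proof:** Suppose that an update leaves $x_{uv}>U_{uv}$. Then $x_{uv}=U_{uv}+1\ge1$. In a decomposition of $x^+$ into cycles and $s-t$ paths, some member contains $(u,v)$. Its other arcs, reversed, belong to $G(C)$. Together with $(s,t)$ in the case of a path, they lead from $u$ to $v$. So the first part of Step 3 finds a path, restores feasibility, and lowers the value by at most one. The second part restores maximality. The number of searches is at most three times the load, hence $O(\ell)$ for each process.

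Lemma 8 applies in Step 2 with $\tau=2n\ell$. Steps 1 and 2 take $n^{3+o(1)}=n\ell\cdot n^{5/3+o(1)}$ time. Every push along a path changes $O(n)$ entries. Each process therefore satisfies, at all times,
$$\sigma=O(n\sqrt\tau+\tau+n\ell)=O(n^{5/3}).$$

By Theorem 7 a process requests $\tilde O(\ell n/b)$ products, and this also bounds the number of rounds. A round costs $n^{\omega+o(1)}$. The total time is thus
$$n\ell\cdot n^{o(1)}\left(\frac{n^\omega}{b}+nb+n^{5/3}\right)=n\ell\cdot n^{\beta+o(1)}.$$
Every search uses fresh random bits, and a union bound covers the polynomially many randomized calls. ■

We can now derive the main result.

**Theorem 10.** *On a network without parallel arcs, the frontier of the weighted Chebyshev norm and the unit weight Hamming distance can be computed exactly, with high probability, in $mn^{\beta+o(1)}$ time. This is $O(mn^{1.69})$, and hence $O(n^{3.69})$. The real data are used only to compute and sort the numbers $c_e$.*

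**Proof:** Sort the $M\le2m$ residual arcs by nonincreasing $c_e$. Define $U_i$ by giving capacity $M+1$ to the first $i$ arcs and capacity $1$ to the others, adding the capacities of parallel residual arcs. Suppose that exactly $i$ arcs are locked at level $\lambda$. Then $\kappa(\lambda)=\kappa_i$ if $\kappa_i\le M$, and $\kappa(\lambda)=\infty$ otherwise. By Lemma 1 it suffices to compute $\kappa_0\le\dots\le\kappa_T$, where $T$ is the last index with $\kappa_T\le M$.

If $m<n^{4/3}$, carry one flow through the sequence by ordinary augmenting paths until its value exceeds $M$. This takes $O(M)$ searches and $O(m^2)=O(mn^\beta)$ time.

Otherwise find $T$ by binary search, and put $p_i=i+\kappa_i$. These numbers increase strictly and are at most $2M$, and $p_i-p_{i-1}$ is the load of the $i$-th update. Group the indices into intervals according to $\lfloor p_i/\ell\rfloor$, and into windows according to $\lfloor p_i/(n\ell)\rfloor$. The conditions on a window are then satisfied.

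Each of the $O(m/\ell)$ interval boundaries is found by binary search with $O(\log n)$ maximum flow computations. This takes $mn^{5/3+o(1)}$ time in total. There are $O(m/(n\ell))$ windows, and Lemma 9 applies to each. ■

For a chosen point of the frontier, one further minimum cut computation gives a modification that attains it. Since Algorithm 2 also handles decreasing capacities, it has a consequence outside inverse optimization.

**Corollary 11.** *Consider a digraph on $n$ nodes with polynomially bounded integer capacities, and a list of $T\le n^{O(1)}$ changes, each raising or lowering one capacity by one. The exact maximum $s-t$ flow values after all the changes can be computed, with high probability, in $(T+n^{4/3})\,n^{\beta+o(1)}$ total time.*

**Proof:** Every change has load at most $2$. Use intervals of $\ell$ consecutive indices and windows of $n$ consecutive intervals, and apply Lemma 9. ■
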